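\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\Sine}{\mathrm{Sine}_1}
\newcommand{\ins}{\mathrm{i}}
\newcommand{\out}{\mathrm{o}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{hyp}[thm]{Assumption}

\begin{document}

\title{Mobility edge of conjugate kernel random matrices with heavy-tailed weights}
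\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Conjugate kernel matrices, heavy-tailed weights, mobility edge, GOE and Poisson statistics, non-ergodic delocalization}

\begin{abstract}
We determine the local spectral statistics in the tail of the conjugate kernel matrix \(YY^\top\), where \(Y\) is the centered version of \(f(WX)\). The weights have tail index \(\alpha\in\,]0,2[\), the data have light tails, and the activation grows linearly, as ReLU, GELU and softplus do. For every \(\alpha\) there is a mobility edge at energy \(n^{1/\alpha}\), where \(n\) is the input dimension. Below it the eigenvalues have GOE statistics, above it they have Poisson statistics, and at the edge they converge to a Rosenzweig--Porter process. At energy \(n^\kappa\), every eigenvector is spread over \(n^{1-\alpha\kappa+o(1)}\) neurons if \(\kappa<1/\alpha\), and is concentrated on one neuron if \(\kappa>1/\alpha\).
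\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The conjugate kernel of a network with one hidden layer is the matrix \(YY^\top\) formed from the features \(Y=f(WX)\). Guionnet and Piccolo~\cite{GP} introduced heavy-tailed weights \(W\) into this model, motivated by the power laws seen in the spectra of trained networks~\cite{MM}. For bounded \(f\) they computed the limiting moments and found them all finite, so a bounded activation erases the power law. They left open the activations of linear growth, which include those most used in practice. There the moment method is unavailable, and they expected a heavy-tailed spectrum.

This paper describes that tail down to individual eigenvalues and eigenvectors. Two effects compete. A large weight makes one neuron respond strongly to one input, and creates a large eigenvalue whose eigenvector sits on that neuron. Since the weights are independent, this suggests Poisson statistics. On the other hand, a sample of size \(m\) produces a spurious correlation of order \(m^{-1/2}\) between any two neurons, which mixes these eigenvectors. We prove that the competition results in an Anderson transition. We locate it exactly, and we identify the eigenvalue statistics on both sides and at the transition.

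\subsection{Model and main results}

Let \(W\in\R^{p\times n}\) and \(X\in\R^{n\times m}\) be independent matrices with i.i.d.\ entries of laws \(\nu_w\) and \(\nu_x\).

\begin{hyp}[Distributions \(\nu_w\) and \(\nu_x\)]\label{hyp1}
\leavevmode
\begin{enumerate}
\item[(a)] For some \(\alpha\in\,]0,2[\) and \(c>0\), the law of \(n^{1/\alpha}W_{ik}\) is symmetric and independent of \(n\), and \(n^{1/\alpha}|W_{ik}|\) has density \(\alpha t^{-1-\alpha}(1+O(t^{-c}))\) for large \(t\).
\item[(b)] The law \(\nu_x\) is symmetric, with variance one and all moments finite.
\end{enumerate}
\end{hyp}

Item (a) covers the symmetric stable, Pareto and Student laws of index \(\alpha\), since their scale can be absorbed into \(f\).

\begin{hyp}[Activation function]\label{hyp2}
The function \(f\) is Lipschitz. There is a function \(f_\infty(u)=\beta_1u+\beta_2|u|\) such that \(f-f_\infty\) is bounded, with derivative \(O(|u|^{-c})\) at infinity for some \(c>0\), and
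\[
\vartheta\coloneqq\big(\var f_\infty(X_{11})\big)^{1/2}>0 .
\]
Moreover, either \(f'\) is Lipschitz or \(\nu_x\) is Gaussian.
\end{hyp}

Examples are ReLU and leaky ReLU with Gaussian data, and softplus, GELU, SiLU and the identity with any \(\nu_x\).

\begin{hyp}[Linear-width regime]\label{hyp3}
As \(n\to\infty\), \(n/m\to\phi\) and \(n/p\to\psi\), with \(\phi,\psi\in\,]0,\infty[\).
\end{hyp}

We study the matrix
\[
M=Y_mY_m^\top,\qquad Y_m=\frac1{\sqrt m}\big(f(WX)-\E_Xf(WX)\big),
\]
with eigenvalues \(\lambda_1,\dots,\lambda_p\). The centering is void when \(f\) is odd, as it is in~\cite{GP}. For an energy \(E=E_n\), set
\[
\Delta_E\coloneqq\frac{2E^{1+\alpha/2}}{\alpha\vartheta^\alpha p},\qquad
\mathcal P_n\coloneqq\sum_{i=1}^p\delta_{(\lambda_i-E)/\Delta_E},\qquad
T_n\coloneqq\frac{E^2}{m\Delta_E^2}=\frac{\alpha^2\vartheta^{2\alpha}p^2}{4mE^\alpha}.
\]
We write \(\Sine\) for the bulk limit of the Gaussian Orthogonal Ensemble (GOE), scaled to intensity one. Let \((\omega_a)\) be a Poisson process of intensity one on \([-N,N]\), and \(Z\) an independent GOE matrix of matching size with off-diagonal variance one. We show in Lemma~\ref{lem:RP} that the spectrum of \(\diag(\omega_a)+\sqrt TZ\) converges in law as \(N\to\infty\). We call the limit the Rosenzweig--Porter process \(\RP_T\).

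\begin{thm}[Mobility edge]\label{main1}
Under Assumptions~\ref{hyp1}--\ref{hyp3}, let \(n^\epsilon\le E\le n^{2/\alpha-\epsilon}\) for some \(\epsilon>0\). Then \(\mathcal P_n\) converges in law, for the vague topology,
\begin{enumerate}
\item[(a)] to \(\Sine\), if \(E/n^{1/\alpha}\to0\);
\item[(b)] to \(\RP_T\), if \(T_n\to T\in\,]0,\infty[\);
\item[(c)] to the Poisson process of intensity one, if \(E/n^{1/\alpha}\to\infty\).
\end{enumerate}
\end{thm}

The square of the largest weight is of order \(n^{2/\alpha}\), so the theorem covers every intermediate polynomial scale. No averaging over \(E\) is needed. Integrating the density \(1/\Delta_E\) puts the edge at eigenvalues of rank of order \(\sqrt n\), whatever \(\alpha\) and \(f\) are.

\begin{thm}[Eigenvectors]\label{main2}
Under Assumptions~\ref{hyp1}--\ref{hyp3}, let \(E=n^{\kappa+o(1)}\), and fix \(\ell,\epsilon>0\). There is \(c>0\) such that, with probability tending to one, all unit eigenvectors \(u\) of \(M\) with eigenvalue in \([E-\ell\Delta_E,E+\ell\Delta_E]\) satisfy the following.
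\begin{enumerate}
\item[(a)] If \(0<\kappa<1/\alpha\), then \(\max_iu_i^2\le n^{-(1-\alpha\kappa)+\epsilon}\) and \(\sum_{i\notin I}u_i^2\le n^{-c}\). Here \(I\subset\{1,\dots,p\}\) depends on \(W\) but not on \(X\), and \(|I|\le n^{1-\alpha\kappa+\epsilon}\).
\item[(b)] If \(1/\alpha<\kappa<2/\alpha\), then \(\max_iu_i^2\ge1-n^{-c}\).
\end{enumerate}
\end{thm}

In case (a) we get \(\sum_i|u_i|^{2q}=n^{-(q-1)(1-\alpha\kappa)+o(1)}\) for all \(q>1\). The eigenvectors are thus delocalized but not ergodic, and their fractal dimension \(1-\alpha\kappa\) vanishes at the mobility edge. We do not treat bounded activations, energies \(n^{o(1)}\), or the uncentered kernel of an activation that is not odd.

\subsection{Related work}

For light-tailed weights, the global law of the conjugate kernel goes back to~\cite{PW,BP,FW}. Fan, Ma, Paquette and Wang~\cite{FMPW} proved local laws for sample covariance matrices with dependent coordinates and bounded population covariance, including some random features. Ma and Misiakiewicz~\cite{MaM} derived the anisotropic local law from concentration of quadratic forms alone, by an argument along characteristics. Our Proposition~\ref{prop:local} is a tool of the same kind. We prove it because we need it for an unbounded population, at polynomially small density, and for a shifted matrix. We know of no earlier result on local statistics with heavy-tailed weights, even for linear \(f\).

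For matrices with independent heavy-tailed entries, the extreme eigenvalues are Poisson~\cite{So,ABP}. Cizeau and Bouchaud~\cite{CB} predicted a mobility edge for L\'evy matrices. Partial localization and delocalization were proved in~\cite{BG}, and GOE statistics in~\cite{ALY}. Aggarwal, Bordenave and Lopatto~\cite{ABL} proved that the eigenvectors have a unique transition when \(\alpha<1\) is close to \(0\) or \(1\). That edge lies at a finite energy. Ours has a different origin: it is produced by sampling noise, and it diverges with \(n\) for every \(\alpha\).

The mechanism is that of the Rosenzweig--Porter model~\cite{RP}, a random diagonal matrix plus a small independent GOE matrix. Its fractal phase was predicted in~\cite{KKCA} and established in~\cite{vSW2,Be}. Its Poisson and GOE phases follow from~\cite{vSW1} and~\cite{LSY}, and an additive Wishart variant is studied in~\cite{WRP}. The matrix \(M\) comes with no such decomposition, and most of our work consists in extracting one. On the localized side we use weighted perturbation bounds, an idea that Jirak and Wahl~\cite{JW} developed for empirical covariance operators.

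\subsection{Outline of proofs}

Given \(W\), the matrix \(M\) is a sample covariance matrix with population covariance \(\Sigma\). The large weights form a forest with bounded components. We use this structure twice: to prove that quadratic forms of the features concentrate relative to \(\Sigma\), and to compare the large eigenvalues of \(\Sigma\) with i.i.d.\ variables. Above the edge, \(M\) is a small perturbation of \(\Sigma\), and this suffices.

Below the edge, one sample moves an eigenvalue by only \(E^{-\alpha/2}\) level spacings. We set aside slightly more than \(E^\alpha\) samples, replace them by their mean, and prove a local law for the resulting matrix. On a small spectral window of that matrix, the samples set aside add up to a GOE matrix by the central limit theorem. The rest of the spectrum only translates the window. We conclude with the theorem of Landon, Sosoe and Yau~\cite{LSY}. At the edge, the same reduction is applied to all the samples.

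\subsection{Overview}

Section~\ref{sec:conc} contains the concentration estimates, Section~\ref{sec:pop} the analysis of \(\Sigma\), and Section~\ref{sec:local} the local law. Theorems~\ref{main1} and~\ref{main2}(b) are proved in Section~\ref{sec:stat}, and Theorem~\ref{main2}(a) in Section~\ref{sec:vec}.

\section{Concentration of the random features}\label{sec:conc}

In this section we fix the notation and bound linear and quadratic forms in one column of \(Y_m\).

\subsection{Preliminaries}

Passing to subsequences, we assume that \(E=n^{\kappa+o(1)}\) with \(0<\kappa<2/\alpha\). \emph{From now on energies are measured in units of \(E\).} For \(x\sim\nu_x^{\otimes n}\) we set
\[
y=E^{-1/2}\big(f(Wx)-\E_xf(Wx)\big),\qquad \Sigma=\E_xyy^\top,\qquad
M^{(L)}=\frac Lm\Sigma+\frac1m\sum_{j>L}y_jy_j^\top,
\]
where \(y_1,\dots,y_m\) are the copies of \(y\) given by the columns of \(X\). We study \(M=M^{(0)}\) near \(1\). Let
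\[
\rho=E^{-\alpha/2},\qquad \tau=\rho^{1/120},\qquad \Delta=\Delta_E/E\asymp(n\rho)^{-1}.
\]
These three numbers are at most \(n^{-c}\), and \(T_n\asymp n\rho^2=n^{1-\alpha\kappa+o(1)}\).

The constants \(c,C>0\) may depend on the model and on \(\kappa\), and may change from line to line. We write \(|\cdot|\), \(\|\cdot\|\) and \(\|\cdot\|_\HS\) for the Euclidean, operator and Hilbert--Schmidt norms, and \(\|\cdot\|_q\) for the \(L^q\) norm over the data at fixed \(W\). An event holds \emph{w.h.p.}\ if its probability tends to one, and \emph{with overwhelming probability} if it does so faster than any power of \(n\). The notation \(a\prec b\), or \(a=O_\prec(b)\), means that \(|a|\le n^\epsilon b\) with overwhelming probability for every \(\epsilon>0\). We use it for deterministic quantities too.

Two point configurations on \(\R\) are \emph{\(\delta\)-close} if their increasing enumerations can be indexed so that corresponding points differ by at most \(\delta\) whenever one of them lies in \([-1/\delta,1/\delta]\). For real symmetric matrices \(B,V\) and \(h>0\), put
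\[
\|V\|_{B,h}\coloneqq\|(|B|+h)^{-1/2}V(|B|+h)^{-1/2}\|.
\]
This norm decreases in \(h\). Let \(\lambda_k(B)\) be the \(k\)th smallest eigenvalue of \(B\), and \(\mathcal N(B,t)\) the number of eigenvalues below \(t\).

\begin{lem}\label{lem:pert}
Suppose that \(\|V\|_{B,h}\le\varepsilon\le1/8\). Let the subscripts \(\ins\) and \(\out\) refer to the spectral subspaces \(\{|B|\le h\}\) and \(\{|B|>h\}\).
\begin{enumerate}
\item[(a)] For every \(k\), \(|\lambda_k(B+V)-\lambda_k(B)|\le\varepsilon(|\lambda_k(B)|+h)\).
\item[(b)] Every unit vector \(u\) satisfies \(|u_\out|\le3\varepsilon+3|(B+V)u|/h\).
\item[(c)] Let \(H=B_{\ins\ins}+V_{\ins\ins}-V_{\ins\out}B_{\out\out}^{-1}V_{\out\ins}\). For \(|t|\le h/2\) and \(\delta=32\varepsilon^2(\varepsilon h+|t|)\),
\[
\mathcal N(H,t-\delta)\le\mathcal N(B+V,t)-\mathcal N(B,-h)\le\mathcal N(H,t+\delta).
\]
\end{enumerate}
\end{lem}

\begin{proof}
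Item (a) holds because \(\pm V\le\varepsilon(|B|+h)\) and the maps \(t\mapsto t\pm\varepsilon(|t|+h)\) are increasing. With \(\Omega=(|B|+h)^{-1/2}\), item (b) follows from
\[
\tfrac12|\Omega^{-1}u_\out|\le|\Omega Bu|\le h^{-1/2}|(B+V)u|+\varepsilon\big(|\Omega^{-1}u_\out|+\sqrt{2h}\big).
\]
For (c), the singular values of \((\Omega B\Omega)_{\out\out}\) are at least \(1/2\), while \(\|(\Omega(V-t)\Omega)_{\out\out}\|\le\varepsilon+|t|/2h\le3/8\). Hence \((B+V-t)_{\out\out}\) is invertible and has the inertia of \(B_{\out\out}\). By the resolvent identity, its Schur complement differs from \(H-t\) by at most \(2h\varepsilon^2\cdot16(\varepsilon+|t|/2h)\le\delta\). Inertia is additive under Schur complementation.
\end{proof}

We also use the matrix Bernstein inequality~\cite[Theorem 1.4]{Tr}. If \(A_j\) are independent centered symmetric \(k\times k\) matrices with \(\|A_j\|\le a\) and \(\|\sum_j\E A_j^2\|\le b\), then
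\[
\mathbb P\Big(\Big\|\sum_jA_j\Big\|>t\Big)\le2k\exp\Big(-\frac{t^2}{2b+2at/3}\Big).
\]

\subsection{The forest of large weights}

Call \(W_{ik}\) \emph{large} if \(|W_{ik}|>\tau\sqrt E\), and split \(W=W^>+W^<\) accordingly. The large entries are the edges of a bipartite graph between rows and inputs. Each edge is present with probability at most \(C\rho_1/n\), where \(\rho_1=\rho\tau^{-\alpha}\le\rho^{59/60}\). The following holds w.h.p.
\begin{enumerate}
\item[(G1)] The graph is a forest whose components have at most \(C\) vertices.
\item[(G2)] The norm \(\|W^<\|\), and all row and column sums of \((|W^<_{ik}|\wedge|W^<_{ik}|^2)_{i,k}\), are at most \(\tau\sqrt E\log^2n\).
\end{enumerate}
Indeed, the expected number of cycles is \(O(\rho_1^4)\), and that of subtrees with \(k\) edges is \(O_k(n\rho_1^k)\). Property (G2) follows from Bernstein's inequality and the bound
\begin{equation}\label{eq:trunc}
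\E[W_{ik}^2\wedge t^2]\le Ct^{2-\alpha}/n,\qquad t>0 .
\end{equation}
For the rest of this section we fix \(W\) satisfying (G1) and (G2). Write
\[
y=g+r,\qquad g=E^{-1/2}\big(f_\infty(W^>x)-\E_xf_\infty(W^>x)\big).
\]
The vector \(g\) splits into independent blocks, one for each component. The remainder is controlled by
\begin{equation}\label{eq:rem}
|f(W_ix)-f_\infty(W_i^>x)|\le C(1+|W_i^<x|).
\end{equation}
The covariance of a block can be nearly singular, so we need the next lemma to be uniform in the weights.

\begin{lem}\label{lem:hyper}
If \(F\) is a linear combination of the coordinates of one block of \(g\), then \(\|F\|_q\le C_q\|F\|_2\) for every \(q\ge2\).
\end{lem}

\begin{proof}
Up to an affine function of \(x\), we have \(F=\sum_ic_i|W_i^>x|\), with boundedly many terms and variables. Let \(w_i\ge w_i'\) be the two largest moduli of the entries of \(W_i^>\), attained at \(k_i\) and \(k_i'\). Replacing \(|W_i^>x|\) by \(w_i|x_{k_i}|\) changes \(F\) by at most \(C_q\sum_i|c_i|w_i'\) in \(L^q\). The result lies in the span of \(1\), the \(x_k\) and the \(|x_k|\). This is a fixed space of finite dimension, on which all \(L^q\) norms are equivalent. It therefore suffices to prove \(|c_i|w_i'\le C\|F\|_2\).

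Assume \(w_i'>0\), and let \(\chi=\operatorname{sgn}(x_{k_i})\operatorname{sgn}(x_{k_i'})\). In a forest, no other row is adjacent to both \(k_i\) and \(k_i'\). Hence \(\chi\) is orthogonal to all terms of \(F\) except the \(i\)th. Put \(s=w_i|x_{k_i}|\) and \(t=w_i'|x_{k_i'}|\), and let \(Z\) be the sum of the other terms of \(W_i^>x\). Averaging over the two signs gives
\[
\big|\E\chi|W_i^>x|\big|=\tfrac12\,\E\operatorname{Leb}\big([-t,t]\cap[Z-s,Z+s]\big)\ge\tfrac12\,\E\big[(s\wedge t)\mathbf 1_{\{|Z|\le s\}}\big].
\]
Let \(c_0>0\) be a median of \(|x_1|\) given \(x_1\ne0\). With probability bounded below, \(|x_{k_i}|,|x_{k_i'}|\ge c_0\) and the other variables have modulus at most \(c_0\). Some choice of the signs of the latter then gives \(|Z|\le c_0w_i\le s\). So the last expectation is at least \(cw_i'\), and the Cauchy--Schwarz inequality concludes.
\end{proof}

Set \(\Gamma=\Sigma+\tau\) and \(\Gamma_g=\cov(g)+\tau\). By Lemma~\ref{lem:hyper}, the vector \(\Gamma_g^{-1/2}g\) has independent blocks and coordinates bounded in every \(L^q\).

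\subsection{Linear and quadratic forms}

\begin{prop}\label{prop:conc}
We have \(c\Gamma\le\Gamma_g\le C\Gamma\). For every \(q\ge2\), uniformly in deterministic vectors \(u\) and matrices \(A\),
\[
\|u^\top r\|_q\prec\tau|u|,\qquad \|u^\top y\|_q\prec|\Gamma^{1/2}u|,\qquad
\|y^\top Ay-\tr A\Sigma\|_q\prec\|\Gamma^{1/2}A\Gamma^{1/2}\|_\HS .
\]
\end{prop}

\begin{proof}
We may take \(u\) real and \(A\) real symmetric. Let \(x'\) be an independent copy of \(x\). Let \(J^g\) and \(J^r\) be the matrices whose \(k\)th columns are the increments of \(g\) and \(r\) when \(x_k\) is replaced by \(x_k'\). Split \(J^r=J^>+J^<\) according to whether \(W_{ik}\) is large, and let \(J^0=E^{-1/2}\diag(f'(Wx))W^<\). By Lemma~\ref{lem:hyper}, \eqref{eq:rem}, (G1) and (G2), we have in every \(L^q\)
\[
\|\Gamma_g^{-1/2}J^g\|\prec1,\qquad \|J^>\|+\|J^0\|\prec\tau .
\]
If \(f'\) is Lipschitz, the entries of \(J^<-J^0\diag(x'-x)\) are bounded by
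\[
CE^{-1/2}\big(1+\max_l|x_l'-x_l|\big)^2\big(|W^<_{ik}|\wedge|W^<_{ik}|^2\big).
\]
In that case (G2) and Schur's test also give \(\|J^<\|\prec\tau\).

Let \(\xi=B_1g+B_2r\), with \(B_1,B_2\) deterministic, and let \(J'=B_2J^0\). Put \(J=B_1J^g+B_2J^r\) if \(f'\) is Lipschitz, and \(J=B_1J^g+B_2J^>\) otherwise. We claim that every polynomial \(\Phi\) satisfies
\begin{equation}\label{eq:ES}
\var\Phi(\xi)\le C\,\E\mathcal S_\Phi^2,\qquad
\mathcal S_\Phi^2\coloneqq\sum_k\big(\Phi(\xi+J_k)-\Phi(\xi)\big)^2+\sum_k\big(J_k'\cdot\nabla\Phi(\xi+J_k)\big)^2,
\end{equation}
where \(J_k\) and \(J_k'\) denote columns. In the first case this is the Efron--Stein inequality. In the second case \(x\) is Gaussian. Let \(\gamma(s,t)\) be the value of \(\Phi(\xi)\) when \(x_k\) is set to \(s\) where it multiplies a large weight, and to \(t\) elsewhere. Compare \(\gamma(x_k,x_k)\) with \(\E_{x_k'}\gamma(x_k',x_k)\), and apply the Gaussian Poincar\'e inequality to the latter. This gives
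\[
\var_{x_k}\gamma(x_k,x_k)\le2\E\big(\gamma(x_k',x_k)-\gamma(x_k,x_k)\big)^2+2\E\big(\partial_t\gamma(x_k',x_k)\big)^2,
\]
and \eqref{eq:ES} follows by tensorization of the variance.

For centered \(\Phi(\xi)\), apply \eqref{eq:ES} to \(\Phi^q\). We obtain
\[
\E\Phi^{2q}\le(\E\Phi^q)^2+C_q\E(|\Phi|+\mathcal S_\Phi)^{2q-2}\mathcal S_\Phi^2 .
\]
The standard induction over \(q=1,2,4,\dots\) yields \(\|\Phi(\xi)\|_{2q}\le C_q\|\mathcal S_\Phi\|_{2q}\). Let \(\Lambda=\|J\|+\|J'\|\), so that \(\|\Lambda\|_q\prec\|B_1\Gamma_g^{1/2}\|+\tau\|B_2\|\). For \(\Phi=u^\top\xi\) we have \(\mathcal S_\Phi\le\Lambda|u|\). For \(\Phi=\xi^\top A\xi-\E\xi^\top A\xi\) we have \(\mathcal S_\Phi\le C\Lambda|A\xi|+C\Lambda^2\|A\|_\HS\).

The choice \(\xi=r\) proves the first estimate. It gives \(\|\cov(r)\|\prec\tau^2\), so \(\Gamma\) and \(\Gamma_g\) are comparable. For \(\xi=\Gamma^{-1/2}y\) we therefore have \(\|\Lambda\|_q\prec1\). This proves the second estimate, hence \(\||A\xi|\|_q\prec\|A\|_\HS\), and hence the third.
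\end{proof}

\begin{lem}\label{lem:bern}
Let \(\Xi\) be a deterministic symmetric matrix, \(d=\tr\Xi^2\Sigma+\|\Xi\Gamma\Xi\|_\HS\), and \(L\le m\). Then
\[
\Big\|\sum_{j\le L}\Xi(y_jy_j^\top-\Sigma)\Xi\Big\|\prec\sqrt{Ld\,\|\Xi\Gamma\Xi\|}+d .
\]
\end{lem}

\begin{proof}
By Proposition~\ref{prop:conc}, \(\||\Xi y|^2\|_q\prec d\). Truncate at \(|\Xi y_j|^2\le n^\epsilon d\). With overwhelming probability this changes nothing, and it changes each mean by \(O(n^{-2}d)\). Bernstein's inequality then applies with \(a=2n^\epsilon d\) and \(b=Ln^\epsilon d\|\Xi\Sigma\Xi\|\).
\end{proof}

\section{Spectrum of the population covariance}\label{sec:pop}

The goal of this section is to compare the eigenvalues of \(\Sigma\) near \(1\) with i.i.d.\ variables. The approximation \(y\approx g\) is too rough for this. We use instead
\[
y_i^>\coloneqq\E_x[\,y_i\mid x_k\colon W_{ik}\text{ large}\,],\qquad y^<\coloneqq y-y^>,\qquad \varsigma_i\coloneqq|W_i^<|^2/E .
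\]
By \eqref{eq:trunc}, the Efron--Stein inequality and \eqref{eq:rem},
\begin{equation}\label{eq:vs}
\E[\varsigma_i\mid W^>]\le C\tau^{2-\alpha}\rho,\qquad \|y_i^<\|_2^2\le C\varsigma_i,\qquad \|y_i^>-g_i\|_2^2\le C(E^{-1}+\varsigma_i).
\end{equation}
Under (G1) and (G2) we have \(\varsigma_i\prec\tau^2\). Since \(y^<=r-(y^>-g)\) and \(y^>-g\) has independent blocks, we also have \(\|\cov(y^<)\|\prec\tau^2\).

Let \(d_i=\var y_i^>\) if row \(i\) has exactly one large entry and \(\varsigma_i\le\tau\), and let \(d_i=0\) otherwise. The \(d_i\) are i.i.d. Given a row with \(d_i\neq0\), its edge is isolated in the graph with probability \(1-O(\rho_1)\).

\begin{lem}\label{lem:dens}
On \([1/2,2]\), the variable \(d_i\) has density \((1+O(n^{-c}))(p\Delta)^{-1}s^{-1-\alpha/2}\). For intervals \(J\subset[1/2,2]\), we have \(\E[\varsigma_i\mathbf 1_{\{d_i\in J\}}]\le C\tau^{2-\alpha}\rho^2|J|\).
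\end{lem}

\begin{proof}
Fix the position \(k\) of the large entry, and condition on the other entries of the row. With probability \(1-O(n^{-c})\), none of them is large and \(\varsigma_i\le\tau\). Write \(W_{ik}=t\sqrt E\) and \(Z=W_i^<x\). Then
\[
d_i=\chi(t)\coloneqq\var\Phi_t(x_k),\qquad \Phi_t(u)=E^{-1/2}\,\E_Zf(t\sqrt Eu+Z).
\]
By \eqref{eq:rem}, \(\Phi_t(u)=f_\infty(tu)+O(\sqrt\tau)\). Thus \(\sqrt{\chi(t)}=\vartheta|t|+O(\sqrt\tau)\), and only \(|t|\asymp1\) matters. For such \(t\) and \(|u|\ge\tau^{1/4}\), we have \(|Z|\le|t\sqrt Eu|/2\) outside an event of probability \(C\sqrt\tau\). Assumption~\ref{hyp2} then gives
\[
\partial_t\Phi_t(u)=u\,\E_Zf'(t\sqrt Eu+Z)=f_\infty(tu)/t+O(n^{-c}(1+|u|)).
\]
This is trivially true for \(|u|<\tau^{1/4}\). Hence \(\chi'(t)=2\vartheta^2t+O(n^{-c})\). The density of \(|t|\) is \((1+O(n^{-c}))\alpha\rho n^{-1}|t|^{-1-\alpha}\). Both claims follow by changing variables and summing over \(k\).
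\end{proof}

Call a component \emph{exceptional} in either of two cases:
\begin{itemize}
\item it has at least three edges;
\item it has two edges, and either one of its rows has \(\varsigma_i>\rho^{1/2}\), or its block of \(\cov(g)\) has an eigenvalue within \(\rho^{1/5}\) of \(1\).
\end{itemize}
Let \(D\) be the block diagonal matrix \(\cov(y^>)\), with the exceptional blocks set to zero. We have \(D_{ii}\le\Sigma_{ii}\le C|W_i|^2/E\). By concavity and \eqref{eq:trunc},
\begin{equation}\label{eq:cap}
\E\tr(\Sigma\wedge t)+\E\tr(D\wedge t)\le Cn\rho\,t^{1-\alpha/2},\qquad t>0 .
\end{equation}

\begin{prop}\label{prop:pop}
The following holds w.h.p.
\begin{enumerate}
\item[(a)] The eigenvalues of \(D\) within \(\rho^{1/5}/2\) of \(1\) are the \(d_i\) in this range whose edge is isolated. Their eigenvectors are the coordinate vectors \(e_i\).
\item[(b)] \(\tr D(|D-1|+\rho)^{-1}\le n\rho\log^2n\).
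\item[(c)] \(\Sigma-D=V_1+V_2\), where \(V_1,V_2\) are symmetric, \(\|V_1\|_{D-1,\rho}\le n^{-c}\), and \(\operatorname{rank}V_2\le n^{1-c}\rho^2\).
\end{enumerate}
\end{prop}

\begin{proof}
We work on the event that (G1) holds and \(\max_i\varsigma_i\le\tau\). Consider a component with two edges that is not exceptional. By \eqref{eq:vs}, the square roots of the eigenvalues of its blocks in \(D\) and in \(\cov(g)\) differ by \(O(\rho^{1/4})\). This proves (a).

We next count the exceptional components. Given the graph, the variables \(\log(|W_{ik}|/\tau\sqrt E)\) attached to the edges are independent, with density at most \(Ce^{-\alpha s}\) on \(s>0\). Since \(f_\infty\) is homogeneous, adding the same number \(s\) to both variables of a two-edge component multiplies its block of \(\cov(g)\) by \(e^{2s}\). Integrating first in this direction, the block has an eigenvalue within \(\rho^{1/5}\) of \(1\) with probability \(O(\rho^{1/5})\). The expected number of exceptional components is therefore
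\[
O\big(n\rho_1^3+n\rho_1^2(\rho^{1/2}+\rho^{1/5})\big)=O(n\rho^{2+1/6}).
\]
We set the corresponding coordinates of \(y\), \(y^>\) and \(y^<\) to zero, and include the resulting change of \(\Sigma\) in \(V_2\).

Let \(\Omega=(|D-1|+\rho)^{-1/2}\) and \(\Omega_0=\Omega\mathbf 1_{[1/2,2]}(D)\), so that \(\|\Omega-\Omega_0\|\le\sqrt2\). For rows of two-edge components, (a) gives \((\Omega_0^2)_{ii}\le2\rho^{-1/5}\). Using Lemma~\ref{lem:dens} for the isolated edges, we get
\begin{equation}\label{eq:weights}
\E\tr\Omega_0^2\le Cn\rho\log n,\qquad \E\sum_i(\Omega_0^2)_{ii}\varsigma_i\le C\tau^{2-\alpha}n\rho^2\log n .
\end{equation}
The first bound and \eqref{eq:cap} imply (b).

For (c), write \(\Sigma-D=K+K^\top+\cov(y^<)\), with \(K=\E_xy^<(y^>)^\top\). A positive semidefinite matrix made of bounded diagonal blocks is at most \(C\) times its diagonal. So \eqref{eq:vs} and \eqref{eq:weights} show that, w.h.p.,
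\begin{equation}\label{eq:hs1}
\|\Omega_0\cov(y^<)^{1/2}\|_\HS^2\le\tau^{2-\alpha}n\rho^2\log^2n,\qquad \|(\Omega-\Omega_0)\cov(y^<)^{1/2}\|\le\sqrt\tau .
\end{equation}
The coordinate \((\Omega y^>)_j\) has variance \((\Omega^2D)_{jj}\), and depends only on the set \(\mathcal C_j\) of inputs in the component of \(j\). Condition \(y_i^<\) on these inputs and on the neighbors of \(i\), and apply the Efron--Stein inequality. This gives
\[
\big(\E_xy_i^<(\Omega y^>)_j\big)^2\le C(\Omega^2D)_{jj}\sum_{k\in\mathcal C_j}(W^<_{ik})^2/E .
\]
Permuting the small entries within each row preserves the law of \(W\), and leaves \(y^>\), \(D\) and the \(\varsigma_i\) unchanged. The average of \(\|\Omega K\Omega\|_\HS^2\) over these permutations is thus at most
\[
\frac Cn\sum_i(\Omega^2)_{ii}\varsigma_i\cdot\tr\Omega^2D .
\]
The first factor has mean \(O(\tau^{2-\alpha}\rho)\), and the second is bounded by (b). Hence, w.h.p.,
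\begin{equation}\label{eq:hs2}
\|\Omega K\Omega\|_\HS^2\le\tau^{2-\alpha}n\rho^2\log^3n .
\end{equation}
Any matrix \(A\) is the sum of a matrix of norm at most \(n^{-c}\) and a matrix of rank at most \(n^{2c}\|A\|_\HS^2\). Applying this to \eqref{eq:hs1} and \eqref{eq:hs2}, with \(c\) small, proves (c).
\end{proof}

\begin{cor}\label{cor:pop}
W.h.p., \(W\) is such that
\begin{equation}\label{eq:P1}
\tr\Sigma(|\Sigma-1|+\rho)^{-1}\prec n\rho,
\end{equation}
and, given \(W\), uniformly in \(0\le L\le m\) and \(\rho\le h\le1\),
\begin{equation}\label{eq:noise}
\|M^{(L)}-\Sigma\|_{\Sigma-1,h}\prec\sqrt{(\rho+n^{-1/2})/h}.
\end{equation}
If \(\kappa<1/\alpha\) and \(\delta>0\) is small enough, then w.h.p.\ we also have
\begin{equation}\label{eq:P2}
\tr\mathbf 1_J(\Sigma)=(1+o(1))|J|/\Delta
\end{equation}
uniformly over intervals \(J\subset[1-n^\delta\rho,1+n^\delta\rho]\) with \(|J|\ge n^{-\delta}\rho\).
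\end{cor}

\begin{proof}
In \eqref{eq:P1}, the eigenvalues below \(1/2\) are handled by \eqref{eq:cap}. For the others we use Proposition~\ref{prop:pop}(b), Lemma~\ref{lem:pert}(a) for \(V_1\), and interlacing for \(V_2\). The last step costs \(O(\operatorname{rank}V_2/\rho)\).

For \eqref{eq:noise}, apply Lemma~\ref{lem:bern} with \(\Xi=(|\Sigma-1|+h)^{-1/2}\). We have \(\|\Xi\Gamma\Xi\|\le C/h\) and \(\|\Xi\Gamma\Xi\|_\HS^2\le Cp+Ch^{-1}\tr\Xi^2\Sigma\prec n\), so \(d\prec n\rho+\sqrt n\).

If \(\kappa<1/\alpha\), then \(n\rho^2\ge n^c\). Lemma~\ref{lem:dens} and Chernoff's bound, on a grid of mesh \(n^{-2\delta}\rho\), give \eqref{eq:P2} for the \(d_i\) in a window twice as large. The expected number of \(d_i\) in that window whose edge is not isolated is \(O(n^{1+\delta}\rho^2\rho_1)\), which is negligible. Finally, \(V_1\) moves these eigenvalues by \(O(n^{\delta-c}\rho)\), and \(V_2\) changes the counts by \(O(n^{1-c}\rho^2)\).
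\end{proof}

\section{Local law below the mobility edge}\label{sec:local}

Throughout this section \(\kappa<1/\alpha\). We fix \(W\) satisfying (G1), (G2) and Corollary~\ref{cor:pop}, with \(\delta\) so small that \(n^\delta\le\rho^{-1/2}\). Let \(S=\Sigma+1\). By \eqref{eq:noise} with \(h=1\),
\begin{equation}\label{eq:rel}
\|S^{-1/2}(M^{(L)}-\Sigma)S^{-1/2}\|\prec\sqrt\rho,\qquad 0\le L\le m .
\end{equation}

\begin{prop}\label{prop:local}
Let \(0\le L\le m/2\), \(\epsilon>0\), and \(J_0=[1-\rho/2,1+\rho/2]\).
\begin{enumerate}
\item[(a)] With overwhelming probability, every interval \(J\subset J_0\) with \(|J|\ge n^\epsilon\Delta\) contains \((1+o(1))|J|/\Delta\) eigenvalues of \(M^{(L)}\).
\item[(b)] For deterministic real \(A\ge0\), all unit eigenvectors \(u\) of \(M^{(L)}\) with eigenvalue in \(J_0\) satisfy \(u^\top Au\prec\tr(AS^{-1})/(n\rho^2)\).
\end{enumerate}
\end{prop}

We insert the samples one at a time, each in exchange for a complex multiple of \(\Sigma\). This is a discrete form of the method of characteristics~\cite{vSW2,HL}. The Gronwall argument with the exact constant follows the idea of~\cite{HL}.

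\begin{proof}
Set \(v=\pi/(m\Delta)\asymp\rho\). Take \(\epsilon\) small, and fix \(z\) with \(|\re z-1|\le\rho\) and \(n^\epsilon\Delta\le\eta\coloneqq\im z\le n^{-\epsilon}\rho\).

\emph{Step 1: the deterministic approximation.} For \(s\) in the box \(|\re s|\le n^{\delta/2}\rho\), \(v/2\le\im s\le2v\), put
\[
\zeta=\frac1{1+s},\qquad \zeta'=1+\Big(1-\frac Lm\Big)(\zeta-1),\qquad \Pi=(\zeta'\Sigma-z)^{-1}.
\]
The point \(w=z/\zeta'\) satisfies \(\re w=1+O(n^{\delta/2}\rho)\) and \(\im w\asymp v\). By \eqref{eq:P1}, \(m^{-1}\tr\Sigma(\Sigma-w)^{-1}\prec v\). Its imaginary part is \((1+o(1))v\): this follows from \eqref{eq:P2}, because by \eqref{eq:P1} the eigenvalues farther than \(n^\delta\rho\) from \(1\) contribute \(O_\prec(n^{-\delta}v)\). So \(s\mapsto m^{-1}\tr\Sigma\Pi\) maps the box into itself. From now on \(s\) is a fixed point, given by Brouwer's theorem. Using \(z\Pi=\zeta'\Sigma\Pi-1\), we find
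\begin{equation}\label{eq:det}
\im s=(1+o(1))v,\qquad m^{-1}\im\tr\Pi=(1+o(1))v,\qquad \|S\Pi\|\le C/v .
\end{equation}
Also \(|\zeta-1|\le n^{-c}\) and \(\im\zeta=-|\zeta|^2\im s\).

\emph{Step 2: the interpolation.} For \(0\le k\le k_*=m-L\), let
\[
R_k=\Big(M^{(L+k)}+\frac km(\zeta-1)\Sigma-z\Big)^{-1},\qquad G_k=S^{1/2}R_kS^{1/2}.
\]
These matrices are complex symmetric, \(R_{k_*}=\Pi\), and \(R_0\) is the resolvent of \(M^{(L)}\). Set
\[
\eta_k=\eta+kv/m\le2v,\qquad N_k=mv\eta_k=N_0+kv^2,
\]
and note that \(N_0\ge n^\epsilon\). For deterministic real \(A\ge0\), let \(X_k^A=\tr AG_k\) and \(\mathfrak n_A=\im X^A_{k_*}+v\tr A\). We will prove
\begin{equation}\label{eq:goal}
X_k^A-X_{k_*}^A\prec\mathfrak n_AN_k^{-1/2}.
\end{equation}
Let \(\tilde\Sigma=\Sigma S^{-1}\) and \(s_k=m^{-1}\tr\tilde\Sigma G_k\), so that \(s_{k_*}=s\). By \eqref{eq:det}, \(\mathfrak n_A\le Cv\) whenever \(A\le1/m\).

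Let \(k\) decrease from \(k_*\), and stop as soon as one of the inequalities
\begin{equation}\label{eq:stop}
\|S^{-1/2}(M^{(L+k)}-\Sigma)S^{-1/2}\|\le\tfrac1{10},\qquad |s_k-s|\le vN_k^{-1/2},\qquad |X_k^A-X^A_{k_*}|\le\mathfrak n_A
\end{equation}
fails. The last one is imposed both for the given \(A\) and for \(A=1/m\). Suppose that \eqref{eq:stop} holds at \(k\), and let \(b=R_ka\) for a vector \(a\). Expanding \(\langle b,R_k^{-1}b\rangle=\langle b,a\rangle\) gives
\[
\big|\langle b,\Sigma b\rangle-|b|^2\big|\le\tfrac15\langle b,Sb\rangle+|\langle b,a\rangle|,\qquad
\langle a,(\im R_k)a\rangle=\eta|b|^2+\frac km|\im\zeta|\langle b,\Sigma b\rangle .
\]
The first relation implies \(\langle b,Sb\rangle\le C\min(|b|^2,\langle b,\Sigma b\rangle)+C\langle a,S^{-1}a\rangle\). With the second, we obtain \(G_k^*G_k\le C(\eta_k^{-1}\im G_k+1)\). Consequently
\begin{equation}\label{eq:ward}
\|G_k\|\le C/\eta_k,\qquad \|G_kA^{1/2}\|_\HS^2\le C\mathfrak n_A/\eta_k,\qquad \|G_k\|_\HS^2\le Cmv/\eta_k .
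\end{equation}

\emph{Step 3: one increment.} Let \(G=S^{1/2}(R_k^{-1}-\zeta\Sigma/m)^{-1}S^{1/2}\). Since \(\|G_k\|/m\le Cv/N_k\to0\), the bounds \eqref{eq:ward} hold for \(G\) as well. Put \(\beta^A=m^{-1}\tr GAG\tilde\Sigma\) and \(s'=m^{-1}\tr\tilde\Sigma G\). The resolvent identity gives
\[
|\beta^A|\le C\mathfrak n_Av/N_k,\qquad \tr A(G-G_k)=\zeta\beta^A+O(\mathfrak n_Av^2/N_k^2),\qquad s'=s_k+O(v^2/N_k).
\]
The vector \(\xi=S^{-1/2}y_{L+k}\) is independent of \(G\). By the Sherman--Morrison formula,
\[
X^A_{k-1}=\tr AG-\frac{\beta^A+q^A}{1+s'+q},\qquad q^A=\frac{\xi^\top GAG\xi}m-\beta^A,\qquad q=\frac{\xi^\top G\xi}m-s'.
\]
Given the past, \(q\) and \(q^A\) are centered. Since \(\Gamma\le S\), Proposition~\ref{prop:conc} gives \(q\prec vN_k^{-1/2}\) and \(q^A\prec t_k\) in all conditional moments. Here we may take \(t_k=\mathfrak n_Av/N_k\) in general. For \(A=\tilde\Sigma/m\) we may take \(t_k=v^2N_k^{-3/2}\), because then \(\|GAG\|_\HS\le\|G\|\|G\|_\HS/m\). Expanding the fraction yields
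\begin{equation}\label{eq:incr}
X^A_{k-1}-X^A_k=\frac{\zeta\beta^A(s_k-s)}{1+s_k}+\Big(\frac{\beta^Aq}{(1+s')^2}-\frac{q^A}{1+s'}\Big)+O_\prec\Big(\frac{\mathfrak n_Av^2}{N_k^2}+\frac{t_kv}{\sqrt{N_k}}\Big).
\end{equation}
The middle term is a martingale difference, and it is \(O_\prec(t_k)\) in all conditional moments.

\emph{Step 4: summation.} For \(\gamma>1\) we have \(\sum_{j>k}v^2N_j^{-\gamma}\le CN_k^{1-\gamma}\). Sum \eqref{eq:incr} up to the stopping time, using Burkholder's inequality and \(|s_j-s|\le vN_j^{-1/2}\). This proves \eqref{eq:goal} up to and including that time.

For \(A=\tilde\Sigma/m\), the same summation gives
\[
|s_k-s|\le\sum_{j>k}\gamma_j|s_j-s|+O_\prec(v/N_k),
\]
where \(\gamma_j\) is the value of \(|\zeta\beta^A/(1+s_j)|\) at step \(j\). We already know that \(\gamma_j\le Cv^2/N_j\). The formula for the imaginary part in Step 2 applies to \(G\) with \(j-1\) in place of \(k\). For \(j\ge2\) it gives
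\[
|\beta^A|\le\frac{\tr\tilde\Sigma G^*\tilde\Sigma G}{m^2}\le\frac{\im s'}{(j-1)|\im\zeta|},\qquad\text{so that}\qquad \gamma_j\le\frac{1+n^{-c}}{j-1}.
\]
Use the first bound on \(\gamma_j\) for \(j\le N_0/v^2\), and the second for larger \(j\). We get \(\sum_{k<i\le j}\gamma_i\le C+\log(N_j/N_k)\). By the discrete Gronwall inequality,
\[
|s_k-s|\prec\frac v{N_k}+\sum_{j>k}\gamma_j\frac{N_j}{N_k}\frac v{N_j}\prec\frac v{N_k}.
\]
In view of \eqref{eq:rel}, with overwhelming probability none of the inequalities \eqref{eq:stop} ever fails. This proves \eqref{eq:goal}.

\emph{Step 5: conclusion.} Take \(A=S^{-1}/m\), and take a union bound over a fine grid. By \eqref{eq:det}, \(\im\tr(M^{(L)}-z)^{-1}=(1+o(1))\pi/\Delta\), uniformly in \(z\). Stieltjes inversion gives (a) for intervals of length of order \(n^{2\epsilon}\Delta\), and longer intervals are unions of these. For (b), apply \eqref{eq:goal} to \(S^{-1/2}AS^{-1/2}\), with \(\eta=n^\epsilon\Delta\) and \(\re z\) on a grid of mesh \(\eta\). At the grid point nearest to the eigenvalue,
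\[
u^\top Au\le2\eta\im\tr AR_0\le C\eta v^{-1}\tr(AS^{-1}).
\]
Since \(\Delta/v\asymp(n\rho^2)^{-1}\) and \(\epsilon\) is arbitrary, the proof is complete.
\end{proof}

\section{Convergence of local eigenvalue statistics}\label{sec:stat}

This section proves Theorem~\ref{main1}. We first reduce \(M\) to a small Gaussian matrix, and then treat the cases \(\kappa<1/\alpha\), \(\kappa>1/\alpha\) and \(\kappa=1/\alpha\) in turn.

\subsection{Reduction to a spectral window}

Fix \(W\) satisfying (G1) and (G2), and condition on \((y_j)_{j>L}\). Put
\[
B=M^{(L)}-1,\qquad \Omega_h=(|B|+h)^{-1/2},\qquad T=L/(m\Delta)^2 .
\]
Given \(N\), let \(Q=\mathbf 1_{\{|B|\le N\Delta\}}\), and let \(K\) be the inverse of \(B\) on the range of \(1-Q\), extended by zero. Let \(\Delta\omega_a\) be the eigenvalues of \(B\) on the range of \(Q\), with orthonormal eigenvectors \(u_a\). Let \(F_a=u_a^\top y\) for a fresh copy \(y\).

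\begin{prop}\label{prop:red}
Let \(n^{c_1}\le L\le m\), \(N=n^{\epsilon+o(1)}\) and \(T\le N^{1/12}\), where \(\epsilon>0\) is small enough in terms of \(c_1>0\). Assume the following.
\begin{enumerate}
\item[(i)] For \(\Delta\le h\le N\Delta\),
\[
\tr\Omega_h^2\Sigma\prec\Delta^{-1},\qquad \|\Omega_h\Gamma\Omega_h\|\prec h^{-1},\qquad \|\Omega_h\Gamma\Omega_h\|_\HS^2\prec(h\Delta)^{-1}.
\]
\item[(ii)] \(\E F_aF_b=\delta_{ab}+O(n^{-c_1})\), and \(\cov(F_aF_b,F_{a'}F_{b'})=\cov(Z_{ab},Z_{a'b'})+O(n^{-c_1})\) for some centered symmetric Gaussian matrix \(Z\).
\end{enumerate}
Let \(\theta=T\Delta\tr\Sigma K\). Then \(\theta\prec T\), and there is a coupling under which, w.h.p., the spectra of \((M-1)/\Delta\) and of \(\diag(\omega_a)+\sqrt TZ-\theta\) are \(o(1)\)-close.
\end{prop}

\begin{proof}
By (ii) and the last bound in (i), \(B\) has \(O_\prec(h/\Delta)\) eigenvalues in \([-h,h]\) for \(\Delta\le h\le N\Delta\). Let \(\tilde K=\Gamma^{1/2}K\Gamma^{1/2}\). Since \(|K|\le2\Omega_{N\Delta}^2\), we have \(\theta\prec T\) and \(\|\tilde K\|_\HS\prec\Delta^{-1}N^{-1/2}\).

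Write \(M-1=B+V\), with \(V=m^{-1}\sum_{j\le L}(y_jy_j^\top-\Sigma)\), and fix \(h=N^{1/3}\Delta\). By Lemma~\ref{lem:bern},
\[
\|QVQ\|_{B,h}\le\|V\|_{B,h}\prec\frac{\sqrt{L\Delta/h}+1}{m\Delta}\le2\sqrt TN^{-1/6}\le2N^{-1/8}.
\]
Apply Lemma~\ref{lem:pert}(c) to both \(B+V\) and \(B+QVQ\). For \(|t|\le N^{1/10}\Delta\), the error \(\delta\) is \(O_\prec(N^{-1/24}\Delta)\). The effective matrix of \(B+V\) is that of \(B+QVQ\) minus \((VKV)_{\ins\ins}\).

We show that the last matrix is nearly scalar. The centered vectors \(\chi^a=\Gamma^{-1/2}(yy^\top-\Sigma)u_a\) satisfy \(\|\cov\chi^a\|\prec1\), by Proposition~\ref{prop:conc} and H\"older's inequality. We have
\[
u_a^\top VKVu_b=\frac1{m^2}\sum_{j,j'\le L}(\chi_j^a)^\top\tilde K\chi^b_{j'} .
\]
By independence, the sum over \(j\ne j'\) is \(O_\prec(L\|\tilde K\|_\HS)\) in \(L^2\). By Proposition~\ref{prop:conc},
\[
\big\|(\chi^a)^\top\tilde K\chi^b-F_aF_b\tr\Sigma K\big\|_2\prec\|\tilde K\|_\HS .
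\]
The average of \(L\) copies of \(F_aF_b\) is \(\delta_{ab}+O_\prec(n^{-c_1/2})\) in \(L^2\). As \(L/m^2=T\Delta^2\), it follows that
\[
\|u_a^\top VKVu_b-\theta\Delta\delta_{ab}\|_2\prec TN^{-1/2}\Delta .
\]
The inner space has dimension \(O_\prec(N^{1/3})\), so \(\|(VKV)_{\ins\ins}-\theta\Delta\|=o(\Delta)\) w.h.p. Hence the spectrum of \((M-1)/\Delta\) is \(o(1)\)-close to that of
\[
\diag(\omega_a)+\sqrt T\,\hat Z-\theta,\qquad \hat Z_{ab}=L^{-1/2}\sum_{j\le L}u_a^\top(y_jy_j^\top-\Sigma)u_b .
\]

Finally, replace the summands of \(\hat Z\) one by one with independent copies of \(Z\). By (ii) and Taylor's formula, every smooth function \(\Phi\) satisfies
\[
|\E\Phi(\hat Z)-\E\Phi(Z)|\le N^Cn^{-c_1/2}\big(\|\nabla^2\Phi\|_\infty+\|\nabla^3\Phi\|_\infty\big),
\]
with an absolute constant \(C\). Mollifying a \(1\)-Lipschitz function at scale \(n^{-c_1/6}\) bounds the Wasserstein distance between \(\hat Z\) and \(Z\) by \(N^Cn^{-c_1/6}\). For small \(\epsilon\), there is therefore a coupling with \(\sqrt T\,\E\|\hat Z-Z\|\to0\). Weyl's inequality concludes.
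\end{proof}

\subsection{GOE statistics}

We recall~\cite[Definition 2.1 and Theorem 2.2]{LSY}. Let \(\mathsf V\) be a deterministic diagonal matrix of size \(N'\), with polynomially bounded norm and Stieltjes transform \(m_{\mathsf V}\). Suppose that \(c\le\im m_{\mathsf V}(e+i\eta)\le C\) for \(|e|\le\mathsf G\) and \(\mathsf g\le\eta\le10\). Suppose also that, for some \(\sigma>0\),
\[
(N')^{\sigma-1}\le\mathsf g,\qquad \mathsf G\le(N')^{-\sigma},\qquad \mathsf g(N')^\sigma\le t\le(N')^{-\sigma}\mathsf G^2 .
\]
Let \(\varrho_t\) be the density of the free convolution of the spectral measure of \(\mathsf V\) with the semicircle law of variance \(t\), and let \(Z\) be a GOE matrix with off-diagonal variance one. Then, for \(|e|\le\mathsf G/2\), the correlation functions of \(\mathsf V+\sqrt{t/N'}Z\) around \(e\), rescaled by \(N'\varrho_t(e)\), converge vaguely to those of \(\Sine\). Since \(\Sine\) is determined by its correlation functions, the point process converges in law. We use this theorem in the following form.

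\begin{lem}\label{lem:LSY}
Let \(T\to\infty\) and \(N=T^\gamma\), with \(\gamma\ge12\) fixed. Let \((\omega_a)\) be points of \([-N,N]\) such that each subinterval \(J\) with \(|J|\ge T^{1/4}\) contains \((1+o(1))|J|\) of them. If \(Z\) is a GOE matrix and \(|\theta|\le T^2\), the spectrum of \(\diag(\omega_a)+\sqrt TZ-\theta\) converges in law to \(\Sine\).
\end{lem}

\begin{proof}
There are \(N'=(2+o(1))N\) points. Take \(\mathsf V=\diag(\omega_a)/N\), \(t=TN'/N^2\), \(\mathsf g=\sqrt T/N\), \(\mathsf G=N^{-1/4}\) and \(e=\theta/N\). For \(|\re w|\le1/2\) and \(\mathsf g\le\im w\le10\), \(\im m_{\mathsf V}(w)\) equals the same quantity for the uniform law on \([-1,1]\), up to \(o(1)\). So the theorem applies, and it remains to check that \(\varrho_t(e)\to1/2\).

By subordination~\cite{Bi}, \(\pi\varrho_t(e)=\im m_{\mathsf V}(w)\), where \(w=e+tm_{\mathsf V}(w)\) and \((N')^{-1}\sum_a|\mathsf V_a-w|^{-2}\le1/t\). This forces \(|w-e|\le\sqrt t\). Since \(1/\mathsf g\gg1/t\), it also forces \(\im w>\mathsf g\). Hence \(\im m_{\mathsf V}(w)\to\pi/2\).
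\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main1} for \(\kappa<1/\alpha\)}]
Fix \(W\) as in Section~\ref{sec:local}. For a small \(\epsilon>0\), take \(L=\lceil n^{\epsilon/12}(m\Delta)^2\rceil\) and \(N=T^{12}\). Then \(c\rho^{-2}\le L\le m/2\) and \(N\Delta=o(\rho)\). We check that the hypotheses of Proposition~\ref{prop:red} hold with overwhelming probability, with \(c_1\) independent of \(\epsilon\).

First, we claim that
\begin{equation}\label{eq:count}
\tr\mathbf 1_{[-h,h]}(B)\prec h/\Delta,\qquad \Delta\le h\le1/2 .
\end{equation}
For \(h\le\rho/2\) this follows from Proposition~\ref{prop:local}(a). For \(h\ge n^{\epsilon'}\rho\) it follows from \eqref{eq:noise}, Lemma~\ref{lem:pert}(a) and \eqref{eq:P1}. As \(\epsilon'>0\) is arbitrary, monotonicity covers the remaining \(h\).

By \eqref{eq:rel}, \(S\) and \(M^{(L)}+1\) are comparable. On the subspace \(\{|B|>1/2\}\), \(\Omega_h^2\) is at most \(C(M^{(L)}+1)^{-1}\). So this subspace contributes at most \(C\tr\Sigma S^{-1}\prec n\rho\) to \(\tr\Omega_h^2\Sigma\), and its complement contributes \(O_\prec(\Delta^{-1})\) by \eqref{eq:count}. Moreover \(\Omega_h\Gamma\Omega_h\le C\Omega_h^2(M^{(L)}+1)\). Hence \(\|\Omega_h\Gamma\Omega_h\|\le C/h\), and for \(h\le\rho\),
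\[
\|\Omega_h\Gamma\Omega_h\|_\HS^2\prec p+(h\Delta)^{-1}\le C(h\Delta)^{-1}.
\]
This proves (i).

For (ii), \eqref{eq:rel} gives \(\E F_aF_b=u_a^\top\Sigma u_b=\delta_{ab}+O_\prec(\sqrt\rho)\). Write
\[
F_a=o_a^\top\Gamma_g^{-1/2}g+u_a^\top r,\qquad o_a=\Gamma_g^{1/2}u_a .
\]
The second term is \(O_\prec(\tau)\) in \(L^4\). We have \(|o_a|\le C\). Proposition~\ref{prop:local}(b), with \(A=\Gamma_g^{1/2}e_ie_i^\top\Gamma_g^{1/2}\), gives \(\max_io_a(i)^2\prec(n\rho^2)^{-1}\). The blocks of \(\Gamma_g^{-1/2}g\) are independent, with bounded size and bounded moments. Summing over them shows that all fourth joint cumulants of the \(F_a\) are \(O_\prec(\tau+(n\rho^2)^{-1})\). So (ii) holds with \(Z\) a GOE matrix.

By Proposition~\ref{prop:local}(a), the \(\omega_a\) satisfy the hypothesis of Lemma~\ref{lem:LSY}. That lemma and Proposition~\ref{prop:red} show that \(\mathcal P_n\) converges to \(\Sine\).
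\end{proof}

\subsection{Poisson statistics}\label{sub:poisson}

Let \(\kappa\ge1/\alpha\), and let \(N=n^\epsilon\) with \(\epsilon\) small. In Proposition~\ref{prop:pop} we now have \(V_2=0\). Since \(\rho\le n^{o(1)}\Delta\), we get \(\|\Sigma-D\|_{D-1,\Delta}\le n^{-c}\).

By Lemma~\ref{lem:dens}, the points \((d_i-1)/\Delta\) in \([-4N,4N]\) can be coupled to coincide w.h.p.\ with a Poisson process of intensity one. In particular, w.h.p.\ they are at distance at least \(N^{-2}\) from each other and from \(\pm N\). Their edges are all isolated with probability \(1-O(N\rho_1)\).

We use a consequence of Lemma~\ref{lem:pert}. Let \(k\in\{2,3\}\). Suppose that the eigenvalues of \(B/\Delta\) in \([-(k+1)N,(k+1)N]\) are \(N^{-2}/2\) apart, and that \(\|V\|_{B,\Delta}\le n^{-c}\le N^{-10}\). Then the eigenvalues of \((B+V)/\Delta\) in \([-kN,kN]\), and their eigenvectors up to sign, are within \(n^{-c/2}\) of those of \(B/\Delta\) with the same index. For the eigenvalues this is item (a). For an eigenvector of \(B+V\) with eigenvalue \(\lambda\), apply item (b) to \(B-\lambda\) with \(h=N^{-2}\Delta/8\), noting that \(\|V\|_{B-\lambda,h}\le CN^3n^{-c}\).

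Taking \(B=D-1\) and \(V=\Sigma-D\), we find that w.h.p.
\begin{equation}\label{eq:sigloc}
\begin{gathered}
\text{the eigenvalues of \(\Sigma\) within \(3N\Delta\) of \(1\) are the numbers \(d_i+O(n^{-c}\Delta)\),}\\
\text{with eigenvectors \(e_i+O(n^{-c})\).}
\end{gathered}
\end{equation}
Here \(c\) does not depend on \(\epsilon\).

\begin{proof}[\textbf{Proof of Theorem~\ref{main1} for \(\kappa>1/\alpha\), and of Theorem~\ref{main2}(b)}]
By \eqref{eq:noise}, we have \(\|M-\Sigma\|_{\Sigma-1,\Delta}\prec(n\rho^2)^{1/4}\le n^{-c}\). Apply the same observation with \(B=\Sigma-1\) and \(V=M-\Sigma\). Then \eqref{eq:sigloc} holds for the eigenvalues of \(M\) within \(2N\Delta\) of \(1\), which proves both claims.
\end{proof}

\subsection{The critical window}

We first construct the limiting processes. Fix \(\upsilon\ge0\). Let \((\omega_a)\) be a Poisson process of intensity one on \(\R\). Let \(Z\) be an independent symmetric array of independent centered Gaussian variables, with variance one off the diagonal and \(\upsilon\) on it. For a finite set \(\Lambda\) of points, let \(H_\Lambda\) be the restriction of \(\diag(\omega_a)+\sqrt TZ\) to \(\Lambda\). Let \(\Lambda_N\) be the set of points in \([-N,N]\).

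\begin{lem}\label{lem:RP}
There are point processes \((\RP_T)_{T\ge0}\), not depending on \(\upsilon\), with the following property. Let \(N\to\infty\), and let \(T\) and \(\theta\) be deterministic with \((2+T)^{100}\le N/2\) and \(|\theta|\le N^{1/4}\). Then there is a coupling under which the spectrum of \(H_{\Lambda_N}-\theta\) is w.h.p.\ \(o(1)\)-close to \(\RP_T\). The law of \(\RP_T\) is continuous in \(T\), is Poisson at \(T=0\), and tends to \(\Sine\) as \(T\to\infty\).
\end{lem}

\begin{proof}
First let \(\upsilon=0\). Call \(\Lambda\) an \emph{\(N\)-window} if it is chosen independently of \(Z\) and \(\Lambda_{N-\sqrt N}\subset\Lambda\subset\Lambda_{N+\sqrt N}\). Let \(N\ge(2+T)^{100}\), and let \(\Lambda\) be an \(N'\)-window with \(2N\le N'\le4N\).

Apply Lemma~\ref{lem:pert}(c) on \(\Lambda\), with \(B=\diag(\omega_a)\) and \(h=N^{1/5}\), to the perturbation \(\sqrt TZ\) and to its compression to \(\Lambda_N\). For diagonal \(\Omega\) we have the Gaussian bound \(\E_Z\|\Omega Z\Omega\|^2\le C\|\Omega\|^2\tr\Omega^2\). It gives \(\E\|\sqrt TZ\|_{B,h}^2\le CTh^{-1}\log N\). So we may take \(\varepsilon=N^{-0.09}\) outside probability \(O(N^{-c})\), and then \(\varepsilon^3h=N^{-0.07}\). The two effective matrices have size \(O(h)\), and their entries differ by
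\[
T\sum_{b\in\Lambda\setminus\Lambda_N}Z_{ab}Z_{ba'}/\omega_b .
\]
This is \(O(TN^{-1/2})\) in \(L^2\). Indeed \(\E\sum_b\omega_b^{-2}\le2/N\), and \(\sum_b1/\omega_b\) is centered except for \(O(\sqrt N)\) boundary terms. Hence the spectra of \(H_\Lambda\) and \(H_{\Lambda_N}\) are \(O(N^{-c})\)-close outside probability \(O(N^{-c})\).

Summing over dyadic scales extends this to all \(N'\ge2N\). Thus the spectrum of \(H_{\Lambda_N}\) converges in probability to a limit \(\RP_T\), at a polynomial rate that is uniform in the stated range of \(T\). The same holds for any \(N\)-windows.

For general \(\upsilon\) and \(\theta\), the displaced points \(\omega_a+\sqrt TZ_{aa}-\theta\) again form a Poisson process of intensity one. W.h.p., the image of \(\Lambda_N\) is an \(N\)-window for it. This proves the first assertion. Continuity in \(T\) follows from the uniform approximation by finite matrices, and the case \(T=0\) is clear. For \(T\to\infty\), take \(\upsilon=2\) and \(N=T^{200}\). By Chernoff's bound, the Poisson points satisfy the hypothesis of Lemma~\ref{lem:LSY} w.h.p.
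\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main1} for \(\kappa=1/\alpha\)}]
We apply Proposition~\ref{prop:red} with \(L=m\) and \(N=n^\epsilon\). Then \(B=\Sigma-1\) and \(T=T_n=n^{o(1)}\), and both \(\Delta\) and \(\rho\) equal \(n^{-1/2+o(1)}\). Hypothesis (i) follows from \eqref{eq:P1} as soon as \(N\tau^2\le1\), because
\[
\|\Omega_h\Gamma\Omega_h\|_\HS^2\le C\tau^2p+Ch^{-1}\tr\Omega_h^2\Sigma .
\]

By \eqref{eq:sigloc}, \(u_a=e_i+O(n^{-c})\) for a row \(i\) with an isolated edge, and \(\Sigma_{ii}=1+O(n^{-c})\) by \eqref{eq:vs}. Therefore
\[
\|F_a-y_i\|_2^2=(1+\Delta\omega_a)(1-2u_a(i))+\Sigma_{ii}=O(n^{-c}),
\]
where \(y_i\) denotes the \(i\)th coordinate of \(y\). Proposition~\ref{prop:conc} then gives \(\|F_a-g_i\|_4\le n^{-c}\). Up to factors \(1+O(n^{-c})\), these \(g_i\) are independent copies of \((f_\infty(x_1)-\E f_\infty(x_1))/\vartheta\). So (ii) holds with \(Z\) as in Lemma~\ref{lem:RP}, where \(\upsilon\) is the variance of the square of this variable.

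It remains to show that the shift \(\theta\) is nearly deterministic. We have \(\theta=T\Delta\tr\varphi(\Sigma)\), where
\[
\varphi(t)=\frac t{t-1}\mathbf 1_{\{|t-1|>N\Delta\}}.
\]
Let \(\sigma_j\) and \(\delta_j\) be the ordered eigenvalues of \(\Sigma\) and \(D\). By Lemma~\ref{lem:pert}(a), \(|\sigma_j-\delta_j|\le n^{-c}(|\delta_j-1|+\rho)\), and w.h.p.\ no pair is separated by \(1\pm N\Delta\). Thus
\[
|\varphi(\sigma_j)-\varphi(\delta_j)|\le C
\begin{cases}
n^{-c}(|\delta_j-1|+\rho)^{-1}&\text{if }\delta_j\ge1/2,\\
\sigma_j\wedge n^{-c}+\delta_j\wedge n^{-c}&\text{otherwise.}
\end{cases}
\]
By Proposition~\ref{prop:pop}(b) and \eqref{eq:cap}, the sum of these errors is \(O(n^{-c}/\Delta)\) w.h.p. In expectation, the components with several edges contribute \(O(n\rho_1^2\rho^{-1/5})\) to \(\tr|\varphi|(D)\), and \(O(n\rho\rho_1\log n)\) to \(\sum_i|\varphi(d_i)|\). Both are \(O(n^{-c}/\Delta)\). Finally, Lemma~\ref{lem:dens} and the bound \(\E(d_i\wedge1)\le C\rho\) show that \(\sum_i\varphi(d_i)\) has mean \(O(\Delta^{-1}\log n)\) and variance \(O(N^{-1}\Delta^{-2})\). Hence \(\theta=\bar\theta+o(1)\) w.h.p., with \(\bar\theta\) deterministic and \(|\bar\theta|\le n^{o(1)}\).

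By Subsection~\ref{sub:poisson}, the \(\omega_a\) form a Poisson process on \([-N,N]\) up to displacements \(o(1)\). Proposition~\ref{prop:red} and Lemma~\ref{lem:RP} now show that \(\mathcal P_n\) can be coupled to be \(o(1)\)-close to \(\RP_{T_n}\) w.h.p. Since \(T_n\asymp n/E^\alpha\), the last sentence of Lemma~\ref{lem:RP} gives all three cases of the theorem.
\end{proof}

\section{Non-ergodic delocalization of eigenvectors}\label{sec:vec}

We finish with the eigenvectors below the mobility edge.

\begin{proof}[\textbf{Proof of Theorem~\ref{main2}(a)}]
Proposition~\ref{prop:local}(b), with \(L=0\) and \(A=e_ie_i^\top\), gives \(\max_iu_i^2\prec(n\rho^2)^{-1}\). This is the first claim.

For the second, take \(\epsilon\) small. Let \(P\) be the spectral projection of \(\Sigma\) on \(\{|t-1|\le n^\epsilon\rho\}\), and let \(P_I\) be that of \(D\) on \(\{|t-1|\le n^{2\epsilon}\rho\}\). By Proposition~\ref{prop:pop}(a) and Lemma~\ref{lem:dens}, \(P_I\) is w.h.p.\ the projection on a set \(I\) of at most \(Cn^{1+2\epsilon}\rho^2\) coordinates. By \eqref{eq:P2}, \(\operatorname{rank}P\le Cn^{1+\epsilon}\rho^2\).

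Lemma~\ref{lem:pert}(b) and \eqref{eq:noise}, with \(h=n^\epsilon\rho\), give
\[
|(1-P)u|\prec n^{-\epsilon/2}.
\]
Next, let \(u'\) be a unit vector in the range of \(P\) with \(V_2u'=0\). Then \(|(D-1+V_1)u'|\le n^\epsilon\rho\). Lemma~\ref{lem:pert}(b) with \(h=n^{2\epsilon}\rho\) gives \(|(1-P_I)u'|\le Cn^{-\epsilon}\). Such vectors span a subspace of the range of \(P\) of codimension at most \(\operatorname{rank}V_2\). So the matrix \(A=P(1-P_I)P\) satisfies
\[
\tr A\le\operatorname{rank}V_2+Cn^{-2\epsilon}\operatorname{rank}P\le Cn^{1-\epsilon}\rho^2 .
\]
This matrix depends only on \(W\). Proposition~\ref{prop:local}(b) therefore gives \(|(1-P_I)Pu|^2=u^\top Au\prec n^{-\epsilon}\). Altogether \(|(1-P_I)u|\prec n^{-\epsilon/2}\). Since \(n\rho^2=n^{1-\alpha\kappa+o(1)}\) and \(\epsilon\) is arbitrarily small, the proof is complete.
\end{proof}

\end{document}
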